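# Slightly Reweighted Random Subsets Match the Best Equal-Weight Subsets in the Worst Case: Kernel Embeddings and Banach Spaces of Nontrivial Type

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel embedding of a large dataset can be approximated by a random subset, with an error of order $n^{-1/2}$, or by a carefully selected subset, which is often far more accurate. We show that a small correction of the random subset closes this gap in the worst case. Let $e_j$ be the error of the best halving of $2j$ data points, maximized over the choice of these points. In a Banach space of nontrivial type, and hence for every kernel, a sample of size $n$ drawn without replacement attains with high probability a constant multiple of $\max_{j\le n}(j/n)e_j$. It suffices to change its weights by factors in $[1-\eta,1+\eta]$, or to discard an $\eta$-fraction of its points. There is no logarithmic loss. The constant depends only on $\eta$, the confidence level and, linearly, on one geometric index of the space. When quotient spaces are admitted, this linear dependence is optimal for every Banach space, so nontrivial type characterizes the spaces whose quotients have uniformly bounded loss. For bounded kernels and unrestricted weights we also prove a mean square bound with an explicit constant and Serfling's finite population factor. In all results the correction depends on the full dataset.

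## 1 INTRODUCTION

A kernel embedding represents a distribution by one element of a reproducing kernel Hilbert space (Smola et al., 2007). Two-sample tests (Gretton et al., 2012), density estimates and quadrature rules are all built from it. The cost of storing and using an empirical embedding grows with the number of data points, so large datasets are replaced by subsets. This work asks how much is lost when the subset is drawn at random instead of being chosen as well as possible.

### 1.1 The Kernel Mean Embedding

Let $k$ be a kernel on a set $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. The embedding of a dataset $(x_1,\dots,x_N)$ is $\mu[\mathbb P_N]=\frac1N\sum_i\phi(x_i)$. Let $\mu[\mathbb P_n]$ be the embedding of a sample $(X_1,\dots,X_n)$ drawn from it without replacement. If $\|\phi\|\le b$, then Schneider (2016) shows

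$$
\Pr\big(\|\mu[\mathbb P_n]-\mu[\mathbb P_N]\|\ge\epsilon\big)\le2\exp\left(-\frac{n\epsilon^2}{8b^2\left(1-\frac{n-1}N\right)}\right).\tag{1}
$$

He derives this from an inequality for populations in $(2,D)$-smooth Banach spaces, that is, spaces with $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2$ for all $x,y$.

We also work with a general population $z_1,\dots,z_N$ in a real Banach space $\mathcal B$. Repetitions are allowed. We write $\bar\mu$ for its mean, $\mu_A$ for the mean over an index set $A$, and $d=\max_{i,j}\|z_i-z_j\|$ for its diameter. The letters $C,c$ denote positive universal constants, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

### 1.2 Random and Optimal Subsets

The rate $n^{-1/2}$ in Eq. (1) ignores the structure of the kernel. Selected subsets, called *coresets*, can exploit it. Our benchmark is the following.

**Definition 1 (Halving Error).** *For $1\le j\le N/2$ let*

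$$
e_j=\max_{|A|=2j}\ \min_{B\subset A,\ |B|=j}\|\mu_B-\mu_A\|,
$$

*and let $e_j=0$ for $j>N/2$. Put $H_m=\max_{1\le j\le m}j\,e_j$.*

No method that selects $j$ equally weighted points, whatever its running time, can guarantee an error below $e_j$ on all subpopulations. If $e_j\le\rho_j$ for all $j$, and $j\rho_j$ is nondecreasing, then $H_n/n\le\rho_n$. The rates $\rho_j=j^{-\alpha}$ with $\alpha\le1$ and $\rho_j=\log^a(2j)/j$ with $a\ge0$ are of this kind. Note also that $d=2e_1\le2H_m$.

The price of drawing at random turns out to be governed by one number.

**Definition 2 (Index).** *The index $q(\mathcal B)$ is the least integer $q\ge1$ such that, with $K=2^q$,*

$$
\mathbb E\Big\|\frac1K\sum_{j=1}^K\sigma_jf_j\Big\|^2\le\frac1{4K}\sum_{j=1}^K\|f_j\|^2\qquad\text{for all }f_1,\dots,f_K\in\mathcal B^*.\tag{2}
$$

*If there is no such integer, then $q(\mathcal B)=\infty$.*

The index is finite exactly when $\mathcal B$ has nontrivial Rademacher type. Indeed, nontrivial type passes between a space and its dual, and it fails exactly when the space contains every $\ell_1^K$ almost isometrically (see Maurey, 2003). Hilbert spaces have $q\le2$, and $(2,D)$-smooth spaces have $q\le\lceil2D^2\rceil$ by Lemma 1 below.

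### 1.3 Contributions and Outline

The first theorem says that a random sample is always a small correction away from the benchmark.

**Theorem 1.** *Let $q=q(\mathcal B)<\infty$, $d>0$ and $0<\eta\le\frac12$. Let $(Z_1,\dots,Z_n)$ be a sample without replacement from the population, where $1\le n<N$. Define*

$$
\Lambda_n=\min\Big\{\Big\|\sum_{i=1}^nw_iZ_i-\bar\mu\Big\|:\ \sum_iw_i=1,\ |nw_i-1|\le\eta\text{ for all }i\Big\},
$$

$$
\Lambda_n'=\min\Big\{\Big\|\frac1{|B|}\sum_{i\in B}Z_i-\bar\mu\Big\|:\ B\subset\{1,\dots,n\},\ |B|\ge(1-\eta)n\Big\}.
$$

*Put $m=\min(n,N-n)$ and $C_\eta=C\eta^{-3}\log(1/\eta)$. Then for all $\epsilon>0$*

$$
\Pr\Big(\Lambda_n\ge C_\eta\,q\,\frac{H_m}n+\epsilon\Big)\le\exp\Big(-\frac{c\eta n\epsilon}d\Big).
$$

*The same inequality holds for $\Lambda_n'$ with $H_n$ in place of $H_m$.*

The index $m$ carries the finite population correction. In a Hilbert space, random signs on pairs of points give $H_m\le d\sqrt m/2$. Thus $H_m/n$ is at most of the order $d\sqrt{(1-n/N)/n}$, as in Eq. (1), and it is smaller whenever good halvings exist.

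The second theorem shows that the factor $q$ is necessary, even if arbitrary real weights are allowed.

**Theorem 2.** *Let $\mathcal B\ne\{0\}$ and let $s$ be an integer with $1\le s\le q(\mathcal B)$. There is a finite-dimensional quotient of $\mathcal B$ that contains, for every sufficiently large $n$, a nonconstant population of size $N=2n$ with*

$$
\Pr\Big(\operatorname{dist}\big(\bar\mu,\operatorname{span}\{Z_1,\dots,Z_n\}\big)\ge c\,s\,\frac{H_n}n\Big)\ge\frac13 .
$$

Quotients do not increase the index. So for fixed $\eta$ and confidence level $3/4$, the worst ratio of $\Lambda_n$ to $H_n/n$ over all quotients of $\mathcal B$ has exactly the order $q(\mathcal B)$. It is finite if and only if $\mathcal B$ has nontrivial type.

For a bounded kernel, let

$$
\mathcal E_n(k)=\sup\ \min_{|B|=n}\Big\|\frac1n\sum_{i\in B}\phi(x_i)-\mu[\mathbb P_N]\Big\|,
$$

where the supremum is over all datasets in $\mathcal X$ of any size $N\ge n$. This is the best guarantee that any selection of $n$ equally weighted points can give for $k$.

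**Theorem 3.** *Let $k$ be a bounded kernel. Let $(X_1,\dots,X_n)$ be drawn without replacement from any dataset of size $N$, where $2\le n<N$, and let $d$ be the diameter of its feature vectors.*

*(a) Let $0<\eta\le\frac12$ and $0<\delta<1$. With probability at least $1-\delta$ there is a set $B$ of at least $(1-\eta)n$ sample indices such that*

$$
\Big\|\frac1{|B|}\sum_{i\in B}\phi(X_i)-\mu[\mathbb P_N]\Big\|\le C_\eta\max_{j\le n}\frac jn\,\mathcal E_j(k)+\frac{Cd\log(1/\delta)}{\eta n}.
$$

*(b) With real weights that sum to one,*

$$
\mathbb E\min_{\sum w_i=1}\Big\|\sum_{i=1}^nw_i\phi(X_i)-\mu[\mathbb P_N]\Big\|^2\le256\Big(1-\frac{n-1}N\Big)\,\mathcal E_n(k)^2 .
$$

No smoothness, spectral decay or condition on the data is required.

Two limitations should be stated. The benchmark is a worst case over subpopulations, or over datasets, and not the best subset of one particular dataset. Also, the correction uses the full mean. The weights solve a convex program, which for kernels is a quadratic program built from $O(nN)$ kernel evaluations. For the discarded set we prove only existence.

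The paper is organized as follows.

- Section 2 reviews earlier results and the origin of our tools.
- Section 3 proves an inequality for random signs and deduces Theorem 1. It ends with the proof of Theorem 2.
- Section 4 proves Theorem 3.
- Section 5 gives examples.

## 2 EARLIER INEQUALITIES FOR SUBSAMPLES

The finite population factor in Eq. (1) goes back to Serfling (1974). Bardenet and Maillard (2015) and Shekhar and Ramdas (2026) give sharper bounds. These results concern the plain sample mean, whose variance prevents a faster rate than $n^{-1/2}$ when $n\le N/2$.

Faster rates are obtained by selecting points through repeated halving (Matoušek, 1999; Karnin and Liberty, 2019). For kernels, see Phillips and Tai (2020) and Dwivedi and Mackey (2024).

Reweighted random points are studied by Bach (2017), Hayakawa et al. (2022) and Neumayer et al. (2026), with guarantees in terms of the spectrum of the kernel. The closest estimator to Theorem 3(b) is the Nyström embedding of Chatalic et al. (2022). At fixed confidence, their bound has the leading term $n^{-1}\sqrt{\log n\cdot\mathcal N(Cb^2\log n/n)}$, where $\mathcal N$ is the effective dimension. Krieg and Sonnleitner (2024) prove that random points can be optimal up to constants for Sobolev classes.

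For axis-parallel boxes, Dwivedi et al. (2019) and Smirnov and Vershynin (2025, 2026) reach polylogarithmic discrepancy by discarding or moving a small fraction of a random sample. The first two of these works give online algorithms, which we do not. We know of no earlier comparison with the optimal subset that is free of logarithms and holds for all kernels, or for a whole class of norms.

Our proof uses several known ideas. Its central quantity is an offset Rademacher average (Liang et al., 2015), here with an $\ell_1$ penalty. Lemma 2 is a shattering argument in the manner of Elton (1983) and Pajor (1985). Revealing variables in random order until a potential stabilizes is the idea behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The use of type to exclude nearly disjoint functions goes back to Rosenthal (1973). We carry out that step with a median of means.

## 3 A BANACH SPACE INEQUALITY FOR REWEIGHTED SAMPLES

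Fix vectors $y_1,\dots,y_m\in\mathcal B$, and write $f_i=f(y_i)$ for $f\in\mathcal B^*$. Their *hereditary discrepancy* is

$$
\Delta=\max_{A\subset\{1,\dots,m\}}\ \min_{\chi\in\{\pm1\}^A}\Big\|\sum_{i\in A}\chi_iy_i\Big\|.
$$

Define

$$
R(\eta)=\max_{I\subset\{1,\dots,m\}}\ \mathbb E\sup_{\|f\|\le1}\sum_{i\in I}\big(\sigma_if_i-\eta|f_i|\big).
$$

By duality, the supremum equals the distance of $\sum_I\sigma_iy_i$ from the set $\{\sum_Iv_iy_i:|v_i|\le\eta\}$. The following proposition therefore compares slightly perturbed random signs with optimal signs.

**Proposition 1.** *If $q=q(\mathcal B)<\infty$ and $0<\eta\le\frac12$, then $R(\eta)\le Cq\,\eta^{-3}\log(1/\eta)\,\Delta$.*

### 3.1 Preliminary Inequalities

**Lemma 1.** *(a) Subspaces and quotients of $\mathcal B$ have index at most $q(\mathcal B)$. A space of dimension $p\ge1$ has index at most $\lceil\log_2(4p)\rceil$. A $(2,D)$-smooth space has index at most $\lceil2D^2\rceil$.*

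*(b) Let $f$ be a finitely valued random element of the unit ball of $\mathcal B^*$. Let $\bar f$ be the average of $2^{qr}$ independent copies, where $q=q(\mathcal B)$ and $r\ge1$ is an integer. Then $\mathbb E\|\bar f-\mathbb Ef\|\le2^{1-r}$.*

*Proof.* (a) Functionals on a subspace or a quotient extend or lift to $\mathcal B$ with the same norm, which gives the first claim. In dimension $p$, John's theorem gives $\mathbb E\|\sum\sigma_jf_j\|^2\le p\sum\|f_j\|^2$, which gives the second.

The dual of a $(2,D)$-smooth space satisfies

$$
\|f\|^2+\|g\|^2\ge2\Big\|\frac{f+g}2\Big\|^2+\frac2{D^2}\Big\|\frac{f-g}2\Big\|^2
$$

(Ball et al., 1994). For independent symmetric $f,g$ this yields $(1+D^{-2})\,\mathbb E\|\frac{f+g}2\|^2\le\frac12(\mathbb E\|f\|^2+\mathbb E\|g\|^2)$. Iterate, and use $(1+D^{-2})^{2D^2}\ge4$, which holds because $D\ge1$.

(b) By Eq. (2), averaging $2^q$ independent copies of a symmetric variable divides its second moment by at least $4$. Apply this $r$ times to the difference of two independent copies of $f$, and use Jensen's inequality. □

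The discrepancy enters only through the next lemma.

**Lemma 2.** *Let $W\subset\{1,\dots,m\}$, let $a_i$ be real numbers, and let $g\in\mathcal B^*$ be a function of $(\sigma_i)_{i\in W}$. Then*

$$
\sum_{i\in W}|a_i|\le4\,\mathbb E\Big[\Delta\|g\|+\sum_{i\in W}|g_i-a_i\sigma_i|\Big].
$$

*Proof.* Let $Y$ be the variable in brackets. More than half of all sign vectors satisfy $Y\le2\mathbb EY$. Call them good. A family of sign vectors *shatters* a set $A$ if it realizes every sign pattern on $A$. Every family shatters at least as many sets as it has members (Pajor, 1985). Hence the good vectors shatter both $A$ and $W\setminus A$ for some $A\subset W$.

Choose signs $\chi$ on $A$ with $\|\sum_A\chi_iy_i\|\le\Delta$, and then a good $\sigma$ with $\chi_i\sigma_ia_i=|a_i|$ on $A$. For this $\sigma$,

$$
\sum_{i\in A}|a_i|\le g\Big(\sum_{i\in A}\chi_iy_i\Big)+\sum_{i\in A}|g_i-a_i\sigma_i|\le Y\le2\mathbb EY .
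$$

The same bound holds for $W\setminus A$. □

**Lemma 3.** *Let $M_0,\dots,M_L$ be a real martingale with $\mathbb E|M_L|\le\gamma$, and let $\kappa\ge1$. Then*

$$
\sum_{l=1}^L\mathbb E\Big[|M_l-M_{l-1}|\,\mathbf 1\{|M_{l-1}|\le\kappa\gamma\}\Big]\le4\gamma\sqrt{L\log(1+3\kappa)}.
$$

*Proof.* We may assume $\gamma=1$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=\mathbf 1\{|x|\le3\kappa\}/(1+|x|)$. Then $\Phi$ is convex and $0\le\Phi(x)\le|x|\log(1+3\kappa)$.

Let $|x|\le\kappa$, $v=y-x$ and $\rho=\min(|v|,1+|x|)$. Within distance $\rho$ of $x$ we have $\Phi''\ge1/(2+2|x|)$. Taylor's formula gives

$$
\Phi(y)-\Phi(x)-\Phi'(x)v\ge\frac{\rho|v|}{4(1+|x|)}\ge\frac{v^2}{4(1+2|x|+|y|)}.
$$

Take $x=M_{l-1}$ and $y=M_l$. The left side is always nonnegative, and its expectations sum to at most $\mathbb E\Phi(M_L)\le\log(1+3\kappa)$. Moreover, $\mathbb E(1+2|M_{l-1}|+|M_l|)\le4$. The Cauchy–Schwarz inequality completes the proof. □

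We write $\operatorname{med}$ for the median of three numbers.

**Lemma 4.** *Let $Y$ be a bounded real random variable and $P(t)=\Pr(|Y|>t)$. Let $\bar Y^1,\bar Y^2,\bar Y^3$ be independent averages of $K$ independent copies of $Y$. Put $\psi(x)=Kx^2/(1+Kx)$. Then for all $\tau\ge0$*

$$
\mathbb E\big|\operatorname{med}(\bar Y^1,\bar Y^2,\bar Y^3)\big|\le\tau+6\int_\tau^\infty\psi(P(t))\,dt .
$$

*Proof.* Let $\tau'=\inf\{t\ge\tau:P(t)\le1/K\}$. Put $V=(|Y|-\tau')_+$ and $U=(|Y|-\tau)_+-V$. Then $|\bar Y^a|\le\tau+\bar U^a+\bar V^a$, so

$$
|\operatorname{med}(\bar Y^1,\bar Y^2,\bar Y^3)|\le\tau+\sum_a\bar U^a+\sum_{a<a'}\min(\bar V^a,\bar V^{a'}).
$$

Here $\mathbb E\bar U^a=\int_\tau^{\tau'}P$. The minimum of nonnegative numbers is subadditive in each argument, so $\mathbb E\min(\bar V^a,\bar V^{a'})\le K\int_{\tau'}^\infty P^2$. It remains to use $\min(x,Kx^2)\le2\psi(x)$. □

The last lemma is a form of the contraction principle (Ledoux and Talagrand, 1991; Maurer, 2016).

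**Lemma 5.** *Let $T$ be a bounded set of arrays $t=(t_i)_{i\in W}$ with $t_i\in\mathbb R^p$, and let $\pi:T\to\mathbb R$ be bounded. Let each $\varphi_i:\mathbb R^p\to\mathbb R$ be $1$-Lipschitz for the maximum norm. Then, with independent uniform signs $\sigma_{ia}$,*

$$
\mathbb E\sup_{t\in T}\Big[\sum_i\sigma_i\varphi_i(t_i)-\pi(t)\Big]\le\mathbb E\sup_{t\in T}\Big[\sum_{i,a}\sigma_{ia}t_{ia}-\pi(t)\Big].
$$

*Proof.* Replace one index $i$ at a time, and collect all other terms in $w(t)$. The expectation over $\sigma_i$ equals

$$
\tfrac12\sup_{t,t'}\big[\varphi_i(t_i)-\varphi_i(t_i')+w(t)+w(t')\big].
$$

We have $\varphi_i(t_i)-\varphi_i(t_i')\le\mathbb E|\sum_a\sigma_{ia}(t_{ia}-t'_{ia})|$. Move this expectation outside the supremum. The absolute value can then be dropped by the symmetry in $t,t'$, and the supremum splits into two terms with equal expectation. □

### 3.2 Comparing Random and Optimal Signs

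We reveal the signs in random order and follow the conditional mean of the maximizing functional. Coordinates on which it stays moderate are controlled by Lemma 2. On the other coordinates it is mostly an average of rare large values. There it agrees with a median of three functionals of small norm, so these coordinates contribute only a small multiple of $R(\eta/16)$.

*Proof of Proposition 1.* By Lemma 1 we may replace $\mathcal B$ by the span of the $y_i$. Let $I$ attain the maximum in $R(\eta)$, and let $f=f(\sigma)$ attain the supremum. Indices $i$ now range over $I$. With $\Sigma=\sum_i\mathbb E|f_i|$ we have

$$
R(\eta)=\sum_i\mathbb E\sigma_if_i-\eta\Sigma.\tag{3}
$$

Let $J=\lceil64/\eta\rceil$. Let $r$ be the least integer for which $\theta=2^{1-r}$ satisfies $18J\theta\le16^{-4}$. Put

$$
K=2^{qr},\qquad L=\lceil J^2\log(1+6J^2K)\rceil .
$$

Since $r\le C\log(1/\eta)$, we have $JL\le Cq\eta^{-3}\log(1/\eta)$.

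Let the times $u_i$ be independent, uniform on $\{1,\dots,2JL\}$, and independent of $\sigma$. We use three filtrations:

- $\mathcal F_l$ is generated by all $u_j$ and by the signs $\sigma_j$ with $u_j\le l$.
- $\mathcal G_l^i$ is defined in the same way from the indices $j\ne i$ only.
- $\mathcal A_l^i$ is generated by $\mathcal G^i_l$ and $\sigma_i$.

Define

$$
h^l=\mathbb E[f\mid\mathcal F_l],\quad M_l^i=\mathbb E[f_i\mid\mathcal A_l^i],\quad\gamma_l^i=\mathbb E[|f_i|\mid\mathcal G_l^i],\quad P_l^i(t)=\Pr(|f_i|>t\mid\mathcal A_l^i).
$$

Three facts will be used repeatedly.

1. The time $u_i$ is independent of $\sigma$ and the other times jointly. The variables $M^i_l,\gamma_l^i,P_l^i$ do not involve $u_i$.
2. The law of $\sigma$ given $\mathcal F_l$ is its law given $\mathcal A_l^i$ when $u_i\le l$, and its law given $\mathcal G_l^i$ when $u_i>l$.
3. We have $|M_l^i|\le\mathbb E[|f_i|\mid\mathcal A_l^i]\le2\gamma_l^i$, because $\sigma_i$ is a uniform sign independent of $\mathcal G_l^i$.

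*Step 1: choice of a block of times.* The function $\psi$ of Lemma 4 is convex, and $0\le\psi(x)\le x$. Hence each $\psi(P_l^i(t))$ is a submartingale in $l$, and

$$
\Gamma_l=\sum_i\mathbb E\int_0^\infty\psi(P_l^i(t))\,dt
$$

is nondecreasing with values in $[0,\Sigma]$. So there is $b\in\{0,2L,\dots,2(J-1)L\}$ with $\Gamma_{b+2L}-\Gamma_b\le\Sigma/J$.

Put $\tau_i=JK\gamma_b^i$. For $t>\tau_i$, Markov's inequality gives $P_b^i(t)\le2/(JK)$, and therefore $\psi(P_b^i(t))\le2P_b^i(t)/J$. The threshold $\tau_i$ is $\mathcal A_b^i$-measurable, and the submartingale property holds for each $t$ separately. Thus

$$
\sum_i\mathbb E\int_{\tau_i}^\infty\psi(P_{b+2L}^i(t))\,dt\le\Gamma_{b+2L}-\Gamma_b+\frac{2\Sigma}J\le\frac{3\Sigma}J.\tag{4}
$$

For $l\in\{b+1,\dots,b+L\}$ define

$$
\omega_i^l=\mathbf 1\{\gamma_{l-1}^i>J\tau_i\}.
$$

This indicator is $\mathcal G_{l-1}^i$-measurable. We split $\mathbb E\sigma_if_i$ according to its value.

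*Step 2: the part with $\omega_i^l=0$.* Let $W=\{i:u_i=l,\ \omega_i^l=0\}$, $a_i=\mathbb E[\sigma_if_i\mid\mathcal G^i_{l-1}]$ and $g=h^l-h^{l-1}$. Then $\|g\|\le2$. For $i\in W$ we have $M_{l-1}^i=h_i^{l-1}+a_i\sigma_i$ and $M_l^i=h_i^l$, so

$$
g_i-a_i\sigma_i=M_l^i-M_{l-1}^i .
$$

Condition on $\mathcal F_{l-1}$ and on the signs outside $W$. This fixes $W$ and the $a_i$, and it leaves the signs in $W$ uniform. Apply Lemma 2, take expectations, and use $\Pr(u_i=l)=1/(2JL)$. This gives

$$
\sum_i\mathbb E(1-\omega_i^l)\sigma_if_i=2JL\,\mathbb E\sum_{i\in W}a_i\le16JL\Delta+4\sum_i\mathbb E(1-\omega_i^l)|M_l^i-M_{l-1}^i| .
$$

If $\omega_i^l=0$, then $|M_{l-1}^i|\le2J^2K\gamma_b^i$. Apply Lemma 3 conditionally on $\mathcal G_b^i$, with $\gamma=\gamma_b^i$ and $\kappa=2J^2K$. By the choice of $L$,

$$
\frac1L\sum_{l=b+1}^{b+L}\sum_i\mathbb E(1-\omega_i^l)\sigma_if_i\le16JL\Delta+\frac{16\Sigma}J.\tag{5}
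$$

*Step 3: the part with $\omega_i^l=1$.* Fix $l$ and write $\omega_i=\omega_i^l$. Let $W^*=\{i:b+L<u_i\le b+2L\}$ and $h=h^{b+2L}$. Each index lies in $W^*$ with probability $1/(2J)$, so

$$
\sum_i\mathbb E\omega_i\sigma_if_i=2J\,\mathbb E\sum_{i\in W^*}\omega_i\sigma_ih_i.\tag{6}
$$

Given $\mathcal F_{b+2L}$, draw $3K$ independent copies of $f$ from its conditional law. Form three averages $\bar f^1,\bar f^2,\bar f^3$ of $K$ copies each, and put $g^a=h-\bar f^a$. Lemma 1(b) gives $\mathbb E[\|g^a\|\mid\mathcal F_{b+2L}]\le\theta$. Moreover,

$$
h_i=\operatorname{med}(g_i^1,g_i^2,g_i^3)+\operatorname{med}(\bar f_i^1,\bar f_i^2,\bar f_i^3).
$$

We first treat the second median. Apply Lemma 4 conditionally on $\mathcal F_{b+2L}$, with $\tau=\tau_i$. Since $\omega_i\tau_i\le\gamma_{l-1}^i/J$, Eq. (4) gives

$$
2J\,\mathbb E\sum_{i\in W^*}\omega_i\big|\operatorname{med}(\bar f_i^1,\bar f_i^2,\bar f_i^3)\big|\le\frac\Sigma J+\frac{18\Sigma}J.\tag{7}
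$$

For the first median, define

$$
\Psi=\sup_{\|v^1\|,\|v^2\|,\|v^3\|\le1}\ \sum_{i\in W^*}\Big[\sigma_i\omega_i\operatorname{med}(v_i^1,v_i^2,v_i^3)-\frac\eta{16}\sum_a|v_i^a|\Big],
$$

where $v^a\in\mathcal B^*$. The variable $\Psi$ is nonnegative and $\mathcal F_{b+2L}$-measurable. Given $\mathcal F_{b+L}$, the set $W^*$ and the $\omega_i$ are fixed, and the signs in $W^*$ are uniform. The median is $1$-Lipschitz for the maximum norm, so Lemma 5 gives $\mathbb E\Psi\le3R(\eta/16)$. By homogeneity,

$$
\sum_{i\in W^*}\sigma_i\omega_i\operatorname{med}(g_i^1,g_i^2,g_i^3)\le\Psi\sum_a\|g^a\|+\frac\eta{16}\sum_a\sum_{i\in W^*}|g_i^a| .
$$

The first term on the right has expectation at most $9\theta R(\eta/16)$. Also $\mathbb E\sum_{W^*}|g_i^a|\le2\,\mathbb E\sum_{W^*}|f_i|=\Sigma/J$. Together with Eqs. (6) and (7), this yields

$$
\sum_i\mathbb E\omega_i^l\sigma_if_i\le18J\theta\,R(\eta/16)+\frac{3\eta}8\Sigma+\frac{19\Sigma}J.\tag{8}
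$$

*Step 4: iteration.* Average Eq. (8) over $l$ and add Eq. (5). The total coefficient of $\Sigma$ is $3\eta/8+35/J\le\eta$. By Eq. (3),

$$
R(\eta)\le Cq\,\eta^{-3}\log(1/\eta)\,\Delta+16^{-4}R(\eta/16).
$$

This holds for every $\eta\in(0,\frac12]$. We iterate it. The remainder tends to zero because $R\le\sum_i\|y_i\|$. The accumulated terms are bounded through $\sum_{j\ge0}16^{-j}\log(16^j/\eta)\le C\log(1/\eta)$. □

### 3.3 A Serfling Type Inequality after Reweighting

We need a tail bound for the suprema above. Let $T\subset[-d,d]^m$ and $F_\xi(x)=\sup_{t\in T}\sum_i(x_it_i-\xi|t_i|)$ for $\xi>0$. Maurey (1991) proved that every convex $F:\mathbb R^m\to\mathbb R$ satisfies

$$
\mathbb Ee^{\tilde F(\sigma)}\,\mathbb Ee^{-F(\sigma)}\le1,\qquad\text{where }\tilde F(x)=\inf_y\Big\{F(y)+\frac{\|x-y\|_2^2}{16}\Big\}.
$$

Take $F=\lambda F_{\xi/2}$ with $\lambda=\xi/(8d)$. Minimizing over $y$ for each fixed $t$ costs $4\lambda^2\|t\|_2^2\le\lambda(\xi/2)\|t\|_1$. Hence $\tilde F\ge\lambda F_\xi$, and Jensen's inequality gives

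$$
\mathbb E\exp\big(\lambda F_\xi(\sigma)\big)\le\exp\big(\lambda\,\mathbb EF_{\xi/2}(\sigma)\big).\tag{9}
$$

*Proof of Theorem 1.* Put $y_i=z_i-\bar\mu$, so that $\sum y_i=0$ and $\|y_i\|\le d$. An optimal halving of $2j$ points gives signs with $\|\sum\chi_iy_i\|\le2je_j$. A set of odd size costs at most $d$ more. So for every $p\ge1$, any $p$ of the vectors $y_i$ have hereditary discrepancy at most $2H_p+d\le4H_p$.

Let $S$ be the set of sampled indices, $\eta_0=\eta/3$, and

$$
\rho=\min\Big\{\Big\|\sum_{i\in S}w_iy_i\Big\|:|w_i-1|\le\eta_0\Big\}.
$$

Given $S$, draw $i_1,\dots,i_m$ without replacement from $S$, and $i_1',\dots,i_m'$ without replacement from its complement. By duality,

$$
G:=\min_{|v_j|\le\eta_0}\Big\|\sum_j\big((1+v_j)y_{i_j}-y_{i_j'}\big)\Big\|=\sup_{\|f\|\le1}\sum_j\big(f_{i_j}-f_{i_j'}-\eta_0|f_{i_j}|\big).
$$

Average a minimizing vector over the two draws. The result is $\sum_S(\kappa+\bar v_i)y_i$, where $\kappa=\frac mn+\frac m{N-n}\ge1$ and $|\bar v_i|\le\eta_0$. Dividing by $\kappa$ shows that $\rho\le\mathbb E[G\mid S]$.

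The $2m$ indices form a uniformly random tuple of distinct indices. We may therefore generate them from another such tuple $(p_j,p_j')_j$ by swapping pair $j$ when $\sigma_j=-1$. Then $G\le G(p,\sigma)+G(p',-\sigma)$, where, with $\xi=\eta_0/4$,

$$
\begin{aligned}
G(p,\sigma)&=\sup_{\|f\|\le1}\sum_j\big(\sigma_jf_{p_j}-2\xi(1+\sigma_j)|f_{p_j}|\big)\\
&\le\sup_{\|f\|\le1}\sum_j\big(\sigma_jf_{p_j}-\xi|f_{p_j}|\big)+\sup_{\|f\|\le1}\sum_j\big(-\sigma_j|f_{p_j}|-\xi|f_{p_j}|\big).
\end{aligned}
$$

The last step uses $2\xi\le1$ and the fact that the suprema are nonnegative.

Given the tuple, $G$ is thus bounded by a sum of four variables of the form $F_\xi(\pm\sigma)$. For each of them,

$$
\mathbb EF_{\xi/2}\le\bar R:=Cq\,\eta^{-3}\log(1/\eta)\,H_m .
$$

This follows from Proposition 1, after Lemma 5 has been used to remove the absolute value where it occurs. By Eq. (9) and convexity of the exponential,

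$$
\mathbb Ee^{\lambda\rho/4}\le\mathbb Ee^{\lambda G/4}\le e^{\lambda\bar R},\qquad\lambda=\frac\eta{96d}.
$$

Hence, for all $s>0$,

$$
\Pr(\rho\ge4\bar R+s)\le\exp\Big(-\frac{\eta s}{384d}\Big).\tag{10}
$$

Let $w$ attain $\rho$. The normalized weights $w_i/\sum_Sw_j$ are admissible for $\Lambda_n$. Thus $\Lambda_n\le2\rho/n$, and Eq. (10) proves the first inequality.

For the second, we round the numbers $x_i=w_i/(1+\eta_0)\in[1-\eta,1]$, following Lovász et al. (1986). Suppose first that all $x_i$ are multiples of $2^{-j}$, with $j\ge1$. On the indices where they are odd multiples, choose signs $\chi$ with $\|\sum\chi_iy_i\|\le4H_n$. After a global sign change we may assume $\sum\chi_i\ge0$. Adding $2^{-j}\chi$ gives multiples of $2^{-j+1}$ in $[0,1]$ and does not decrease $\sum x_i$. Repeating this produces a set $B\subset S$ with

$$
|B|\ge\sum_Sx_i\ge(1-\eta)n,\qquad\Big\|\sum_By_i-\sum_Sx_iy_i\Big\|\le4H_n .
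$$

General $x$ follows by approximation from above, since there are only finitely many sets $B$. Therefore $\Lambda_n'\le2(\rho+4H_n)/n$, and Eq. (10) applies again because $H_m\le H_n$. □

**Remark 1.** *Proposition 1 is applied to only $m$ vectors at a time. By Lemma 1(a), Theorem 1 therefore holds in an arbitrary Banach space with $q$ replaced by $\min\{q(\mathcal B),\log_2(8m)\}$.*

### 3.4 Optimality of the Index

We use the theorem of Elton (1983). For every $\delta>0$ there is $c_\delta>0$ with the following property. If $f_1,\dots,f_K$ lie in the unit ball of a real Banach space and $\mathbb E\|\sum\sigma_jf_j\|\ge\delta K$, then some subfamily of size at least $c_\delta K$ satisfies $\|\sum a_jf_j\|\ge c_\delta\sum|a_j|$ for all real coefficients.

*Proof of Theorem 2.* Suppose $s\ge2$. Then Eq. (2) fails for $K=2^{s-1}$. So there are $f_j\in\mathcal B^*$ with $\sum\|f_j\|^2=K$ and $\mathbb E\|\sum\sigma_jf_j\|^2>K^2/4$.

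Replace the $f_j$ of norm greater than $8$ by zero. Their norms sum to at most $K/8$. The remaining random sum has root mean square norm at least $3K/8$, and its norm is never more than $K$. Its expected norm is therefore at least $9K/64$.

Apply Elton's theorem to the $f_j/8$. It gives $K'\ge\max(1,c2^s)$ functionals in the unit ball that satisfy a lower $\ell_1$ estimate with a universal constant. For $s=1$, a single functional of norm one does the same.

The quotient of $\mathcal B$ by the common kernel of these functionals is $\mathbb R^{K'}$, with a norm satisfying $\|x\|_\infty\le\|x\|\le C\|x\|_\infty$. Put $r=\max(1,\lfloor\log_2K'\rfloor)$, so that $r\ge cs$. Let the population consist of $r$ copies of each standard basis vector, padded with zeros to size $2n$.

Any subpopulation of even size can be halved by splitting pairs of equal vectors and then dividing the leftover vectors, which are distinct, evenly. The resulting signed sum has maximum norm at most $1$. Hence $H_n\le C/2$.

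As $n\to\infty$, the inclusion indicators of the $rK'$ nonzero vectors converge to independent fair coins. The probability that all copies of some basis vector are missed therefore tends to $1-(1-2^{-r})^{K'}\ge\frac12$. On this event one coordinate vanishes on the span of the sample, while it equals $r/(2n)$ at $\bar\mu$. The distance is then at least $r/(2n)\ge c\,sH_n/n$. □

The same population lies in $\ell_s^{K'}$ with $K'=2^s$, where the norm is at most twice the maximum norm. For $s\ge2$ this space is $(2,\sqrt{s-1})$-smooth. So for $(2,D)$-smooth spaces the factor $D^2$ given by Theorem 1 has the right order.

## 4 KERNEL MEAN EMBEDDING INEQUALITIES

Part (a) of Theorem 3 is a special case of Theorem 1. Part (b) has a direct proof, which combines Lemma 2 with a recursion familiar from greedy approximation (DeVore and Temlyakov, 1996).

*Proof of Theorem 3.* (a) The case $d=0$ is trivial. Otherwise apply Theorem 1 with $z_i=\phi(x_i)$, $q\le2$ and $e_j\le\mathcal E_j(k)$.

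(b) Condition on the first draw. For the other $N-1$ indices put $y_i=\phi(x_i)-\phi(X_1)$, and let $v=\sum_iy_i=N(\mu[\mathbb P_N]-\phi(X_1))$. The remaining draws give a sample $Y_1,\dots,Y_{n-1}$ without replacement from these vectors. Let $\Pi_j$ be the orthogonal projection onto $\{Y_1,\dots,Y_j\}^\perp$, and put $\delta_j=\mathbb E\|\Pi_jv\|^2$. We have to bound $\delta_{n-1}/N^2$.

Take any set $A$ of at most $n-1$ indices, and pad its points with copies of $X_1$ to a dataset of size $2n$. The best half of this dataset gives signs with

$$
\Big\|\sum_A\chi_iy_i\Big\|\le\Delta:=2n\,\mathcal E_n(k).
$$

The same bound holds for all subsets of $A$. For $i\in A$, let $p_i$ be the component of $y_i$ orthogonal to the other vectors indexed by $A$. Then $g=\sum_A\sigma_ip_i$ satisfies $\langle g,y_i\rangle=\sigma_i\|p_i\|^2$. Lemma 2 gives

$$
\sum_A\|p_i\|^2\le4\Delta\,\mathbb E\|g\|\le4\Delta\Big(\sum_A\|p_i\|^2\Big)^{1/2}.
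$$

Hence $\sum_A\|p_i\|^2\le16\Delta^2$. By exchangeability,

$$
\mathbb E\|\Pi_jY_{j+1}\|^2\le\frac{16\Delta^2}{j+1}\qquad(0\le j\le n-2).\tag{11}
$$

The vectors already drawn are orthogonal to $\Pi_jv$, so

$$
\delta_j=\mathbb E\sum_i\langle\Pi_jv,y_i\rangle=(N-1-j)\,\mathbb E\langle\Pi_jv,Y_{j+1}\rangle .
$$

One step of Gram–Schmidt orthogonalization gives

$$
\langle\Pi_jv,Y_{j+1}\rangle^2=\big(\|\Pi_jv\|^2-\|\Pi_{j+1}v\|^2\big)\|\Pi_jY_{j+1}\|^2 .
$$

By the Cauchy–Schwarz inequality and Eq. (11),

$$
\delta_j^2\le(N-1-j)^2\,(\delta_j-\delta_{j+1})\,\frac{16\Delta^2}{j+1}.
$$

We may assume $\delta_{n-1}>0$. Since $\delta_{j+1}^{-1}-\delta_j^{-1}\ge(\delta_j-\delta_{j+1})/\delta_j^2$, summation gives

$$
\frac{16\Delta^2}{\delta_{n-1}}\ge\sum_{j=0}^{n-2}\frac{j+1}{(N-1-j)^2}\ge\frac n2\sum_{r=N-n+1}^{N-1}\frac1{r^2}\ge\frac n2\cdot\frac{n-1}{N(N-n+1)}.
$$

The second step is Chebyshev's sum inequality, and the third uses $r^{-2}\ge r^{-1}-(r+1)^{-1}$. The middle sum is of the same kind as the one in Serfling's proof. We conclude that

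$$
\frac{\delta_{n-1}}{N^2}\le\frac{128\,n}{n-1}\Big(1-\frac{n-1}N\Big)\mathcal E_n(k)^2\le256\Big(1-\frac{n-1}N\Big)\mathcal E_n(k)^2 .
$$

Averaging over the first draw completes the proof. □

## 5 EXAMPLES

Theorem 1 turns any bound on halving errors into a bound for random samples. In the following examples $\eta$ and the confidence level are fixed. Each rate holds for every dataset, both after reweighting and after discarding.

**Finite rank.** Suppose the feature vectors lie in a Euclidean space of dimension $p$. Pair up $2j$ points, and let $v_1,\dots,v_j$ be the differences. A vertex of $\{x\in[-1,1]^j:\sum x_iv_i=0\}$ has at most $p$ coordinates different from $\pm1$. Rounding them at random gives $2je_j\le d\sqrt p$. The corrected sample therefore has error $O(d\sqrt p/n)$, without a logarithm of $p$ or $n$.

**Distribution functions.** Let $x_i\in\mathbb R$ and $z_i=\mathbf 1_{[x_i,\infty)}\in L_s(\nu)$, where $\nu$ is a probability measure and $2\le s<\infty$. Alternating signs along the sorted points give $H_n\le\frac12$. The space is $(2,\sqrt{s-1})$-smooth, so the corrected empirical distribution function has error $O(s/n)$. The case $s=2$ is the Cramér–von Mises distance. For the supremum norm, Remark 1 gives $O(\log n/n)$. This logarithm is necessary, since a sample of $n$ out of $2n$ distinct points typically misses a run of about $\log_2n$ consecutive points.

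**The Laplace kernel.** Let $k(x,y)=e^{-\|x-y\|_2}$ on $[0,1]^p$ with $p\ge2$. Then $\|\phi(x)-\phi(y)\|^2\le2\|x-y\|_2$. Repeatedly removing a closest pair matches any $2j$ points with total length $O_p(j^{1-1/p})$. Random signs on the pairs give $e_j=O_p(j^{-1/2-1/(2p)})$. The corrected sample has error $O_p(n^{-1/2-1/(2p)})$.

## 6 CONCLUSION

In Banach spaces of nontrivial type, a sample drawn without replacement attains the halving benchmark $H_n/n$ up to a constant factor, once its weights are slightly changed or a small fraction of it is discarded. Over all quotients of a space, this factor has the order of the index $q(\mathcal B)$. For kernel embeddings it is universal, so any worst-case rate $\rho_n$ for equally weighted coresets with $n\rho_n$ nondecreasing also holds for corrected random subsets.

Three questions remain open. We have not determined the optimal dependence on $\eta$. We give no efficient rule for finding the discarded set. Finally, Theorem 2 passes to a quotient, so it does not decide whether the loss is bounded in $L_1$ itself.

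## References

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

R. Bardenet and O.-A. Maillard. Concentration inequalities for sampling without replacement. *Bernoulli*, 21, 2015.

A. Chatalic, N. Schreuder, A. Rudi, and L. Rosasco. Nyström kernel mean embeddings. In *ICML*, 2022.

R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 1996.

R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 174, 2019.

R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

J. Elton. Sign-embeddings of $\ell_1^n$. *Transactions of the American Mathematical Society*, 279, 1983.

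A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.

S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. In *NeurIPS*, 2022.

Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44, 2024.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

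A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

B. Maurey. Type, cotype and K-convexity. In *Handbook of the Geometry of Banach Spaces*, volume 2. Elsevier, 2003.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

J. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 63, 2020.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

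H. Rosenthal. On subspaces of $L^p$. *Annals of Mathematics*, 97, 1973.

M. Schneider. Probability inequalities for kernel embeddings in sampling without replacement. In *AISTATS*, 2016.

R. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2, 1974.

S. Shekhar and A. Ramdas. Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423, 2026.

G. Smirnov and R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.

G. Smirnov and R. Vershynin. Random sets are close to low-discrepancy sets. arXiv:2607.12263, 2026.

A. Smola, A. Gretton, L. Song, and B. Schölkopf. A Hilbert space embedding for distributions. In *ALT*, 2007.
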